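# Tolerant Testing of Surface Area

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study how many membership queries are needed to estimate, within $\varepsilon$, the smallest error of a classifier whose decision boundary has area at most $S$. The underlying measure is the standard Gaussian on $\mathbb R^n$ or the uniform measure on the $n$-dimensional torus. Beyond dimension one, earlier bounds grow with $n$ or with $S$. We show that $\exp(\mathrm{poly}(1/\varepsilon))$ non-adaptive queries suffice for every $n$ and every $S\ge 24/\varepsilon$. The same holds for all $S\ge1$ if the area may be exceeded by an additive constant. We also prove that the exponential is unavoidable: for $n\ge1/\varepsilon$ and $S\ge\varepsilon^{-2}$, every adaptive algorithm needs $\exp(\varepsilon^{-c})$ queries. Tolerant testing of surface area is therefore exponentially harder than ordinary testing.

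## 1. Introduction

Choosing the complexity of a model is part of almost every learning task. For classifiers on a continuous domain, a natural measure of complexity is the area of the decision boundary. On the line it counts the endpoints of a union of intervals, and under the Gaussian measure it controls the cost of agnostic learning [KOS]. That cost is large, so one would like to know beforehand whether some classifier of surface area at most $S$ fits the labels well. Kearns and Ron [KR] proposed answering such questions with far fewer labels than learning requires.

The known testers for surface area in high dimension separate a perfect fit from a poor one. They count how often nearby points receive different labels, so scattered label errors can make them reject. In this paper we consider the *tolerant* problem, which is to estimate the error of the best classifier in the class. We ask whether this can be done with a number of queries independent of both the dimension and the area, and whether that number can be polynomial in the accuracy. The answers are yes and no, respectively.

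**Background on testing surface area and related problems.** Kearns and Ron [KR] gave a tester in dimension one that relaxes the bound $S$ by a factor $1/\varepsilon$. Balcan, Blais, Blum and Yang [BBBY] removed the relaxation. Kothari, Nayyeri, O'Donnell and Wu [KNOW] treated all dimensions with a factor close to $4/\pi$. Neeman [N] reduced the factor to $1+\eta$, for any $\eta>0$, with polynomially many queries. None of these algorithms estimates the optimal error.

Tolerant testing, and its equivalence with distance estimation, are due to Parnas, Ron and Rubinfeld [PRR]. Blum and Hu [BH] solved our problem on the line with $O(\varepsilon^{-6}\log(1/\varepsilon))$ labels, for arbitrary distributions. They cut the domain into small pieces and learn on a few of them, an approach whose cost in dimension $n$ is exponential in $n$. In Gaussian space, the low-degree approximation of [KOS] gives an estimate from $n^{\mathrm{poly}(S/\varepsilon)}$ examples. De, Mossel and Neeman [DMN2] obtained $k^{\mathrm{poly}(S/\varepsilon)}$ queries for classifiers that also depend on only $k$ linear directions. We know of no earlier upper bound free of both $n$ and $S$, and of no superpolynomial lower bound.

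Our upper bound compares a perimeter with a nonlocal cut. In fixed dimension, convergence of minimal graph cuts to minimal perimeters was derived from a pair of one-sided inequalities in [GS, GSBLB]. Proposition 7 is a dimension-free estimate of this kind. It uses the mollification argument of [GS] and is related to the smoothing results of [KNOW, N].

Our lower bound borrows an idea of Behnezhad, Roghani and Rubinstein [BRR], who hid a long chain of vertex classes behind rare decoy vertices to prove an exponential lower bound for estimating matching size. Their graph is unknown to the algorithm, whereas the geometry of $\mathbb R^n$ is known. We therefore need a new construction, on a known graph.

### 1.1. The estimation problem

Let $(\mathcal X,\mu)$ be the torus $(\mathbb R/\mathbb Z)^n$ with Lebesgue measure, or $\mathbb R^n$ with the standard Gaussian measure. An algorithm may evaluate a Borel function $f:\mathcal X\to\{0,1\}$ at points of its choice. Its goal is to estimate
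$$\mathrm{OPT}_S(f)=\min\big\{\mu(f\ne\mathbf 1_B):\ \mathrm{Per}(B)\le S\big\},$$
where $\mathrm{Per}(B)$ is the area of $\partial B$ weighted by the density of $\mu$.

**Informal statement of the main results.** *Once $n$ and $S$ exceed fixed powers of $1/\varepsilon$, the number of queries needed to estimate $\mathrm{OPT}_S(f)$ within $\varepsilon$ is $\exp(\varepsilon^{-\Theta(1)})$, uniformly in $n$ and $S$.*

**Remark 1** (Small areas). For $1\le S<24/\varepsilon$ our algorithm may exceed the area by an additive constant. In this range the low-degree method handles the exact constraint with $n^{\mathrm{poly}(1/\varepsilon)}$ examples. We do not know whether the additive constant and the dependence on $n$ can be avoided together there.

**Remark 2** (The price of tolerance). The lower bound holds even if the area may be exceeded by a factor $1+\varepsilon$. With that relaxation, and $S=\varepsilon^{-2}$, the tester of [N] makes $\mathrm{poly}(1/\varepsilon)$ queries. Taking $k=n$ also shows that the tolerant tester of [DMN2] cannot be made polynomial in $k$, $S$ and $1/\varepsilon$ simultaneously, unlike the non-tolerant tester of [DMN1]. The factor $1+\varepsilon$ absorbs the difference between perimeter and the Minkowski content used there.

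### 1.2. Outline

Section 2 collects the facts about perimeter that we use, and Section 3 states the two theorems. Section 4 proves the upper bound. Section 5 constructs a hard cut problem on a known graph. Section 6 realizes it as a perimeter problem and completes the lower bound.

## 2. Surface area: rigorous setting

### 2.1. Total variation

Let $\rho$ be the density of $\mu$. For $u:\mathcal X\to[0,1]$ set
$$TV(u)=\sup\Big\{\int u\,\mathrm{div}(\rho\,\Phi)\,dx:\ \Phi\in C^1_c,\ |\Phi|\le1\Big\},\qquad \mathrm{Per}(B)=TV(\mathbf 1_B).$$
For smooth $u$ this equals $\int|\nabla u|\,d\mu$. We use the following standard facts; see [AFP].

**(F1)** $TV$ is lower semicontinuous in $L^1(\mu)$, and its sublevel sets among $[0,1]$-valued functions are compact.

**(F2)** $TV(u)=\int_0^1\mathrm{Per}(\{u>t\})\,dt$.

**(F3)** Every $u$ is an $L^1$ limit of smooth $[0,1]$-valued functions $u_k$ with $TV(u_k)\to TV(u)$.

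**(F4)** $\mathrm{Per}(B)$ is the total mass of $\rho\,\mathcal H^{n-1}$ restricted to the reduced boundary of $B$. On an open set $O$ this measure depends only on $B\cap O$. It gives mass at most $1$ to any hyperplane $\{x_1=s\}$.

The definition and (F1)–(F3) also apply to an open cube with its uniform probability measure.

### 2.2. The penalized problem

For $f,u:\mathcal X\to[0,1]$ and $\lambda>0$ define
$$\mathrm{err}_f(u)=\int f\,d\mu+\int(1-2f)u\,d\mu,\qquad E_\lambda(f)=\min_u\big\{\mathrm{err}_f(u)+\lambda\,TV(u)\big\}.$$
For Boolean $f$ we have $\mathrm{err}_f(u)=\|f-u\|_1$. We write $\mathrm{err}_f(B)$ for $\mathrm{err}_f(\mathbf 1_B)$. By (F1) and (F2) the minimum is attained at the indicator of a set, as in [CE]. The function $\lambda\mapsto E_\lambda$ is nondecreasing, concave and continuous, with values in $[0,1/2]$.

## 3. Statements of the main results

Both theorems hold on the torus and in Gaussian space. All implied constants are absolute.

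**Theorem 3** (Upper bound). *Let $n\ge1$, $S\ge1$ and $0<\varepsilon<1/2$. There is an algorithm making $\exp(O(\varepsilon^{-8}\log(1/\varepsilon)))$ non-adaptive queries whose output $v$ satisfies, with probability at least $2/3$,*
$$\mathrm{OPT}_{S+4}(f)-\varepsilon\le v\le \mathrm{OPT}_S(f)+\varepsilon .$$
*If $S\ge24/\varepsilon$, then on the same event $|v-\mathrm{OPT}_S(f)|\le\varepsilon$.*

**Theorem 4** (Lower bound). *Let $\varepsilon$ be sufficiently small, $n\ge1/\varepsilon$ and $S\ge\varepsilon^{-2}$. Suppose that for every $f$ a randomized adaptive algorithm outputs, with probability at least $2/3$, a number $v$ with*
$$\mathrm{OPT}_{(1+\varepsilon)S}(f)-\varepsilon\le v\le \mathrm{OPT}_S(f)+\varepsilon .$$
*Then it makes at least $\exp(\varepsilon^{-1/200})$ queries.*

We have not optimized the exponents $8$ and $1/200$.

## 4. Estimating the optimal error

### 4.1. Outline of the proof

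We first recover $\mathrm{OPT}_S$ from the penalized values $E_\lambda$. We then replace the perimeter by a nonlocal cut at a scale proportional to $\lambda$, which removes $S$ from the problem. Finally we minimize the cut by gradient descent. Each iterate can be evaluated at a point by sampling a tree of points around it.

### 4.2. From the constraint to the penalty

A *slab* is a set on which $x_1$ ranges over an interval.

**Lemma 5.** *Let $0<\varepsilon<1/2$ and $G=\max_{\varepsilon/S\le\lambda\le1/S}(E_\lambda-\lambda S)$. Then $\mathrm{OPT}_{S+4}-\varepsilon\le G\le\mathrm{OPT}_S$.*

*Proof.* The second inequality is immediate. Put $\phi(\lambda)=E_\lambda-\lambda S$. We have $\phi(\varepsilon/S)\ge-\varepsilon$, while $\phi\le-1/2$ on $[1/S,\infty)$. So $G=\phi(\lambda_*)$, where $\lambda_*$ maximizes $\phi$ on all of $[\varepsilon/S,\infty)$. If the set $B_\lambda$ attains $E_\lambda$ and $\lambda\ge\varepsilon/S$, then
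$$0\le\phi(\lambda_*)-\phi(\lambda)\le(\lambda_*-\lambda)\big(\mathrm{Per}(B_\lambda)-S\big).\tag{4.1}$$

Let $\lambda\downarrow\lambda_*$. By (4.1) and (F1) there is a minimizer $B_1$ at $\lambda_*$ with $\mathrm{Per}(B_1)\le S$. Hence $G\le\mathrm{err}_f(B_1)\le G+\lambda_*S$. If $\lambda_*=\varepsilon/S$, we are done.

Otherwise let $\lambda\uparrow\lambda_*$. Now $\mathrm{Per}(B_\lambda)\ge S$, so $\mathrm{err}_f(B_\lambda)\le\phi(\lambda)\le G$. In the limit we obtain a minimizer $B_2$ at $\lambda_*$ with $\mathrm{err}_f(B_2)\le G$.

For a slab $W$ put
$$B=(B_1\cap W)\cup(B_2\setminus W),\qquad B'=(B_2\cap W)\cup(B_1\setminus W).$$
The errors of $B,B'$ have the same sum as those of $B_1,B_2$. By (F4), the sum of their perimeters is larger by at most $4$. The penalized cost of $B'$ is at least $E_{\lambda_*}$, so
$$\mathrm{err}_f(B)+\lambda_*\mathrm{Per}(B)\le E_{\lambda_*}+4\lambda_*=G+\lambda_*(S+4).$$
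As $W$ grows continuously from $\emptyset$ to $\mathcal X$, the error of $B$ passes through the value $G$. At that point $\mathrm{Per}(B)\le S+4$. ∎

**Lemma 6.** *If $k$ is a positive integer and $S\ge6k$, then $\mathrm{OPT}_S\le\mathrm{OPT}_{S+4}+1/k$.*

*Proof.* Let $S<\mathrm{Per}(B)\le S+4$. Cover $\mathcal X$ by $k$ closed slabs of measure $1/k$. One of them, $W$, carries perimeter at least $6$. By (F4), $\mathrm{Per}(B\setminus W)\le S+4-6+2=S$. ∎

### 4.3. A nonlocal cut

Let $X\sim\mu$ and $Z\sim N(0,I_n)$ be independent. Put $X_t=X+tZ$ on the torus and $X_t=X\cos t+Z\sin t$ in Gaussian space. This process is stationary and reversible, and $(X_t,\dot X_t)$ has the law of $(X,Z)$. Define
$$\mathrm{Cut}_\theta(u)=\mathbb E|u(X_\theta)-u(X)|,\qquad P_\theta u(x)=\mathbb E[u(X_\theta)\mid X=x],\qquad\kappa=\sqrt{2/\pi}.$$

**Proposition 7.** *Let $1/\varepsilon$ be an integer, $0<\lambda\le1$, $\theta=\varepsilon^3\lambda$ and $\beta=1/(\kappa\varepsilon^3)$. Set*
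$$\widetilde E_\lambda=\inf_{u:\mathcal X\to[0,1]}\big\{\mathrm{err}_f(u)+\beta\,\mathrm{Cut}_\theta(u)\big\}.$$
*Then $\widetilde E_\lambda\le E_\lambda\le\widetilde E_\lambda+2\varepsilon$.*

*Proof.* Note that $\beta\kappa\theta=\lambda$.

**First inequality.** For smooth $u$,
$$\mathrm{Cut}_\theta(u)\le\int_0^\theta\mathbb E|\nabla u(X_t)\cdot\dot X_t|\,dt=\kappa\theta\,TV(u).$$
This classical bound (see [L, N]) extends to all $u$ by (F3).

**Second inequality.** It suffices to consider $u$ with $\beta\,\mathrm{Cut}_\theta(u)\le1$. Let $\sigma=\varepsilon\lambda=\varepsilon^{-2}\theta$ and $v=P_\sigma u$. By stationarity and the triangle inequality,
$$\|v-u\|_1\le\mathrm{Cut}_\sigma(u)\le\varepsilon^{-2}\mathrm{Cut}_\theta(u)\le\varepsilon.\tag{4.2}$$

We claim that $\mathrm{Cut}_\theta(v)\le\mathrm{Cut}_\theta(u)$. Write $v(X)$ and $v(X_\theta)$ as averages over the same Gaussian vector, and apply Jensen's inequality. On the torus this proves the claim. In Gaussian space it gives $\mathrm{Cut}_\theta(v)\le\mathrm{Cut}_{\theta'}(u)$, where $\cos\theta'=\cos^2\sigma\cos\theta+\sin^2\sigma$, so that $\theta'\le\theta$. Moreover $\mathrm{Cut}_\theta(u)$ is nondecreasing for $\theta\in[0,\pi/2]$. For an indicator it equals $2\sum_k(1-\cos^k\theta)\|u_k\|_2^2$, where the $u_k$ are the Hermite components. The general case follows by integrating over level sets.

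Next let $\mathcal L$ be $\Delta$ on the torus and $\Delta-x\cdot\nabla$ in Gaussian space. Then $P_\sigma=e^{t\mathcal L}$ with $t\ge\sigma^2/2$, and the spectral theorem gives
$$\|\mathcal Lv\|_2\le\frac{\|u-1/2\|_2}{et}\le\frac1{e\sigma^2}.$$
Put $\Gamma(t)=v(X_t)$. Given $X$, the variable $\Gamma''(0)$ has mean $\mathcal Lv(X)$ and variance $2\|\nabla^2v(X)\|_F^2$. Integration by parts gives $\int\|\nabla^2v\|_F^2\,d\mu\le\|\mathcal Lv\|_2^2$. By stationarity, for every $t$,
$$\mathbb E|\Gamma''(t)|\le\sqrt3\,\|\mathcal Lv\|_2\le\sigma^{-2}.$$
Since $\mathbb E|\Gamma'(0)|=\kappa\,TV(v)$, Taylor's formula yields $\kappa\theta\,TV(v)\le\mathrm{Cut}_\theta(v)+\theta^2/(2\sigma^2)$. Multiplying by $\beta$ gives
$$\lambda\,TV(v)\le\beta\,\mathrm{Cut}_\theta(u)+\varepsilon.$$
Together with (4.2), this proves the inequality. ∎

### 4.4. Minimizing the cut locally

We simulate an iterative method on a sampled neighborhood, in the manner of [PR].

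**Proposition 8.** *In the setting of Proposition 7, with $\varepsilon<1/2$, one can estimate $\widetilde E_\lambda$ within $5\varepsilon$, with failure probability at most $\varepsilon/3$, from $\exp(O(\varepsilon^{-8}\log(1/\varepsilon)))$ non-adaptive queries.*

*Proof.* Let $\gamma=\varepsilon/\beta$, let $\psi$ be the projection of $\mathbb R$ onto $[-\gamma,\gamma]$, and let $h(s)=\gamma^{-1}\int_0^s\psi$. Then $0\le|s|-h(s)\le\gamma/2$. Hence the infimum over $[0,1]$-valued $u$ of the convex functional
$$\mathcal G(u)=\mathbb E\big[\,|f(X)-u(X)|+\beta\,h(u(X)-u(X_\theta))\,\big]$$
is within $\varepsilon/2$ of $\widetilde E_\lambda$. The first term is the affine functional $\mathrm{err}_f(u)$. The gradient of $\mathcal G$ in $L^2(\mu)$ is Lipschitz with constant $\Lambda=4\beta/\gamma=O(\varepsilon^{-7})$.

By reversibility, projected gradient descent from $u_0=0$ with step $1/\Lambda$ reads
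$$u_{t+1}(x)=\mathrm{clip}_{[0,1]}\Big(u_t(x)-\frac{1-2f(x)}\Lambda-\frac12\,\mathbb E\big[\psi(u_t(x)-u_t(X_\theta))\mid X=x\big]\Big).\tag{4.3}$$
The standard bound $\mathcal G(u_T)-\mathcal G(u)\le\Lambda\|u-u_0\|_2^2/(2T)$ holds for every feasible $u$; the proof of [BT, Theorem 3.1] applies in any Hilbert space. With $T=\lceil\Lambda/\varepsilon\rceil=O(\varepsilon^{-8})$ we get $|\mathcal G(u_T)-\widetilde E_\lambda|\le\varepsilon$.

Define a procedure $\mathrm{Eval}(t,x)$, which returns $0$ when $t=0$. For $t\ge1$ it draws $Y_1,\dots,Y_M$ independently from the law of $X_\theta$ given $X=x$. It computes $a=\mathrm{Eval}(t-1,x)$ and $b_i=\mathrm{Eval}(t-1,Y_i)$, and returns
$$\mathrm{clip}_{[0,1]}\Big(a-\frac{1-2f(x)}\Lambda-\frac1{2M}\sum_i\psi(a-b_i)\Big).$$
Before clipping, this expression is nondecreasing in each of $a,b_1,\dots,b_M$, and it commutes with adding a common constant to them. It is therefore $1$-Lipschitz in the maximum norm.

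Let $\xi=\varepsilon/(\beta T)$. Say that a call is *good* if the average of the exact values $\psi(u_{t-1}(x)-u_{t-1}(Y_i))$ is within $\xi$ of its conditional mean. If all calls are good, induction on (4.3) gives $|\mathrm{Eval}(T,x)-u_T(x)|\le T\xi=\varepsilon/\beta$.

We estimate $\mathcal G(u_T)$ by averaging over $M$ independent pairs $(X,X_\theta)$, with $\mathrm{Eval}(T,\cdot)$ in place of $u_T$. This takes at most $4M(M+1)^T$ calls. By Hoeffding's inequality each is bad with probability at most $2e^{-M\xi^2/2}$, and $\xi$ has order $\varepsilon^{12}$.

Take $M=\lceil C\varepsilon^{-40}\rceil$ with $C$ large. With probability at least $1-\varepsilon/3$, all calls are good and the average computed with the exact $u_T$ is within $\varepsilon$ of $\mathcal G(u_T)$. Using $\mathrm{Eval}$ changes that average by at most $(1+2\beta)\varepsilon/\beta\le3\varepsilon$. The sampled points do not depend on $f$. ∎

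### 4.5. Conclusion of the proof of Theorem 3

Let $\varepsilon'=1/\lceil20/\varepsilon\rceil$ and $\lambda_i=i\varepsilon'/S\le1$ for $1\le i\le1/\varepsilon'$. By Propositions 7 and 8, with probability at least $2/3$ we obtain estimates $\widehat E_i$ of all the $E_{\lambda_i}$ within $7\varepsilon'$. Output $v=\max_i(\widehat E_i-\lambda_iS)$.

Since $E_\lambda$ is nondecreasing, restricting the maximum in Lemma 5 to the grid loses at most $\varepsilon'$. Thus
$$\mathrm{OPT}_{S+4}-\varepsilon/2\le v\le\mathrm{OPT}_S+\varepsilon/2.$$
For $S\ge24/\varepsilon$, apply Lemma 6 with $k=\lceil2/\varepsilon\rceil$. ∎

## 5. A hard cut problem on a known graph

The notation of Section 4 is no longer in use. Let $K$ be a large integer. Asymptotic notation now refers to $K\to\infty$. Set
$$\delta=K^{-3},\qquad D=K^{15},\qquad\eta=K^{-18},\qquad r=K^{19}.$$
For all $D,g\ge3$ there is a $D$-regular graph of girth at least $g$ with at most $4D^g$ vertices [ES]. Fix such a graph $H=(V,E)$ with $g=7K^{20}$, and let $N=|V|$.

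An *instance* is a string $y\in\{0,1\}^{V\cup E}$. A vertex $v$ is a *source* if $y_v=1$, and an edge $e$ is *open* if $y_e=1$. For $T\subset V$, let $\partial T$ be the set of vertices outside $T$ that are joined to $T$ by an open edge. Define
$$\mathrm{val}(y)=\min\big\{|\partial T|-|T|/K:\ T\text{ contains no source}\big\}.$$
We construct two random instances that have different values but cannot be told apart from $2^{K-4}$ of their bits.

### 5.1. The two models

The *types* are $b_0,h_0,\dots,b_K,h_K$, and $\{b_j,h_j\}$ is *block* $j$. The $h_j$ are called *hubs*. Define four functions on types:

| | $\nu$ | $g$ | $\alpha$ | $\beta$ |
|---|---|---|---|---|
| $b_j$ | $1$ | $2$ | $0$ | $\delta$ |
| $h_j$ | $\delta$ | $1$ | $4$ | $-2$ |

Let $M=(K+1)(1+\delta)$ be the total $\nu$-mass, and let $M_j=(K-j)(1+\delta)$ be the mass of the blocks above $j$.

We define symmetric weights $w$. In **Model 1**, for $x$ in block $i$ and $x'$ in block $j>i$, set
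$$w(x,x')=\alpha(x)+\mathbf 1_{\{j=i+1\}}\,\beta(x)\,g(x').\tag{5.1}$$
In **Model 0** we omit the second term when $j=K$. In both models,
$$w(b_j,h_j)=w_j:=\frac{8M_j-8-2\delta-2\delta^2}{2+\delta}\qquad(1\le j\le K-2),\tag{5.2}$$
and $w(b_j,h_j)=0$ for the other $j$.

All these weights lie in $[0,4M]$. In each model choose the diagonal so that $\sum_{x'}w(x,x')\nu(x')=4M^2$ for every $x$. Then $0\le w(x,x)\le4M^2/\delta$. Set
$$p(x,x')=\eta+\frac{\delta}{8M^2}\,w(x,x')\in[\eta,1-\eta].$$

To sample an instance, give the vertices independent types $\sigma_v$ with law $\nu/M$. The sources are the vertices of type $b_0$. Each edge $uv$ is open, independently, with probability $p(\sigma_u,\sigma_v)$. The algorithm can read the bits of $y$ but not the types.

In Model 1 the types $b_0,\dots,b_K$ form a chain, and in Model 0 its last link is missing. The hubs are too rare to affect the value, and their weights are chosen to conceal the chain.

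### 5.2. The models agree on small forests

Let $\mathcal F_j$ be the algebra of functions on types that are constant on the union of the blocks above $j$. Let $g_j$ equal $g$ on block $j$ and $0$ elsewhere. For $1\le j\le K-2$ put $\mathcal U_j=\mathcal F_{j-1}+\mathbb Rg_j$. Then
$$\mathcal F_{j-1}\subset\mathcal U_j\subset\mathcal F_j,\qquad\mathcal F_{j-1}\cdot\mathcal U_j\subset\mathcal U_j.\tag{5.3}$$
In each model define
$$L\phi(x)=\sum_{x'}w(x,x')\,\nu(x')\,(\phi(x)-\phi(x')).$$

**Lemma 9.** *For $1\le j\le K-2$, the operators $L$ of the two models agree on $\mathcal U_j$ and map it into itself.*

*Proof.* Off the diagonal, the weights differ only between blocks $K-1$ and $K$. Functions in $\mathcal U_j$ are constant on the union of these blocks, so the operators agree. We now use Model 1.

A function lies in $\mathcal U_j$ exactly when, on the blocks $j,\dots,K$, it is a constant plus a multiple of $g_j$. The space $\mathcal F_{j-1}$ is spanned by the constants and the indicators $\mathbf 1_x$ of types below block $j$. For $x'$ in block $j$ or higher, $L\mathbf 1_x(x')=-\nu(x)w(x,x')$. This has the required form by (5.1).

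It remains to consider $Lg_j$. Over a block, $\sum\nu g\alpha=4\delta$ and $\sum\nu g\beta=0$. Hence $Lg_j=-4\delta$ on all blocks above $j$.

For $x$ in block $j$, let $d(x)$ be the sum of $w(x,x')\nu(x')$ over $x'$ outside that block. Then
$$d(x)=4\delta j-\delta g(x)+\alpha(x)M_j+(2+\delta)\beta(x),$$
so $d(b_j)=4\delta j+\delta^2$ and $d(h_j)=4\delta j+4M_j-4-3\delta$. Furthermore,
$$Lg_j(b_j)=2d(b_j)+\delta w_j,\qquad Lg_j(h_j)=d(h_j)-w_j.$$
Definition (5.2) is equivalent to $Lg_j(b_j)+4\delta=2\,(Lg_j(h_j)+4\delta)$. Thus $Lg_j+4\delta$ is a multiple of $g_j$ on the blocks $j,\dots,K$. ∎

**Lemma 10.** *On any forest in $H$ with fewer than $2^{K-2}$ vertices, the vertex and edge bits have the same joint law in both models.*

*Proof.* Different components are independent, so consider one rooted tree and fix its bits. Let $\phi_v(x)$ be the probability of the bits in the subtree of $v$, given $\sigma_v=x$. Then
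$$\phi_v=o_v\prod_{c\text{ child of }v}Q_c\phi_c .$$
Here $o_v\in\mathcal F_0$ is $\mathbf 1_{b_0}$ or $1-\mathbf 1_{b_0}$. The operator $Q_c$ has kernel $p$ or $1-p$ with respect to $\nu/M$. It is a linear combination of the identity, $L$ and the averaging operator, with the same coefficients in both models. So Lemma 9 applies to $Q_c$.

We show by induction on the size of the subtree that, if it has fewer than $2^j$ vertices with $1\le j\le K-2$, then $\phi_v$ lies in $\mathcal U_j$ and is the same in both models. For a leaf, $\phi_v=o_v$. Otherwise $j\ge2$, and at most one child has a subtree with $2^{j-1}$ or more vertices. That child contributes a factor in $\mathcal U_j$. All other factors lie in $\mathcal U_{j-1}\subset\mathcal F_{j-1}$. Now use (5.3), and finally average over the type of the root. ∎

### 5.3. Long cycles

**Proposition 11.** *If an adaptive algorithm reads at most $2^{K-4}$ bits of $y$, then its output laws in the two models are at total variation distance $o(1)$.*

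*Proof.* We may assume that the algorithm is deterministic, and that reading an edge also reveals the bits of its endpoints. A leaf of its decision tree then specifies the bits of a subgraph $H'$ with fewer than $2^{K-2}$ vertices and fewer than $2^K$ edges. It suffices to show that the probabilities of these bits in the two models have ratio $1+o(1)$, uniformly. All such probabilities are positive.

**Step 1: a long path.** Suppose that $H'$ has a cycle. Let $C$ be its 2-core, obtained by repeatedly deleting vertices of degree at most one. We claim that $C$ contains a path $v_0,\dots,v_\ell$, with $\ell=2r+1$, whose interior vertices have degree $2$ in $C$.

If not, every non-backtracking walk in $C$ has at least two non-backtracking extensions by $\ell$ steps. There are then at least $2^K$ such walks of length $K\ell$ from a given vertex. The girth exceeds $2K\ell$, so their endpoints are distinct. This contradicts the size of $H'$.

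**Step 2: removing its middle edge.** Let $e=v_rv_{r+1}$. Let $\mathcal T$ be the tree formed by the path and the trees of $H'$ hanging from its interior vertices. It meets the rest of $H'$ only at $v_0$ and $v_\ell$.

Fix a model. Condition on the bits of $H'-e$ and on the types of $v_0$ and $v_\ell$. The types along $v_0,\dots,v_r$ and along $v_\ell,\dots,v_{r+1}$ then form two independent Markov chains, whose transitions depend only on the bits of $\mathcal T-e$.

Each transition probability from $x$ to $x'$ is proportional to $q(x,x')R(x')$. Here $q\in[\eta,1]$ is the likelihood of an edge bit, and $R$ does not depend on $x$. Every row of the transition matrix therefore dominates $\eta$ times the probability vector $R/\sum R$. By coupling, the law of the last state of each chain depends on its initial state by at most $(1-\eta)^r\le e^{-K}$ in total variation.

Consequently the conditional probability of the given bit $y_e$, as a function of $(\sigma_{v_0},\sigma_{v_\ell})$, is at least $\eta$ and varies by at most $2e^{-K}$. Both
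$$\mathbb P(y_e\mid\text{bits of }H'-e)\quad\text{and}\quad\mathbb P(y_e\mid\text{bits of }\mathcal T-e)$$
are averages of this function. Their logarithms thus differ by at most $2e^{-K}/\eta$. The second is the same in both models by Lemma 10. So deleting $e$ changes the log-likelihood ratio of the models by at most $4e^{-K}/\eta$.

**Step 3: conclusion.** After fewer than $2^K$ deletions we reach a forest, where the ratio is $1$ by Lemma 10. The total change is at most $4(2/e)^K/\eta=o(1)$. ∎

### 5.4. The values differ

**Lemma 12.** *With probability $1-o(1)$, we have $\mathrm{val}(y)\le-3N/(8K^2)$ in Model 0 and $\mathrm{val}(y)\ge-N/(8K^2)$ in Model 1. With probability $1-o(1)$ in both models, the number of sources is within $N/K^3$ of $N/M$.*

*Proof.* Let $V_j$ be the set of vertices of type $b_j$. Since $N\ge K^{15}$, Chebyshev's inequality shows that $|V_0|$ and $|V_K|$ are within $N/K^3$ of $N/M$ with probability $1-o(1)$. The expected number of hubs is at most $\delta N$.

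In Model 0 take $T=V_K$. Every vertex of $\partial T$ is a hub or is reached by an edge whose probability of being open is $\eta$. So $\mathbb E|\partial T|\le(\delta+\eta D)N=2N/K^3$. With probability $1-o(1)$ we thus have $|\partial T|\le N/(8K^2)$ and $|T|\ge N/(2K)$.

In Model 1, given $v\in V_j$, the number $\deg^\pm(v)$ of open edges from $v$ to $V_{j\pm1}$ is binomial whenever that class is defined. Its mean is
$$\Delta=\frac DM\Big(\eta+\frac{\delta^2}{4M^2}\Big)\ge\frac{K^6}{32},$$
independently of $j$. For $0\le j<K$ put
$$\Xi_j=\frac1\Delta\sum_{v\in V_j}|\deg^+(v)-\Delta|+\frac1\Delta\sum_{v\in V_{j+1}}|\deg^-(v)-\Delta|.$$
Their sum $\Xi$ satisfies $\mathbb E\,\Xi\le2N/\sqrt\Delta=O(N/K^3)$.

Let $T$ contain no source. Every open edge from $T\cap V_{j+1}$ to $V_j$ ends in $T\cup\partial T$. Counting these edges from both sides gives
$$|T\cap V_{j+1}|\le|T\cap V_j|+|\partial T\cap V_j|+\Xi_j .$$
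Since $T\cap V_0=\emptyset$, we get $|T\cap V_j|\le|\partial T|+\Xi$ for $1\le j\le K$. Summing over $j$ shows that $\mathrm{val}(y)\ge-\Xi-\#\{\text{hubs}\}/K$. Markov's inequality completes the proof. ∎

## 6. From the graph to the continuum

### 6.1. A layout in the hypercube

Form a bipartite graph with vertices $t_v,s_v$ for $v\in V$, and with an edge $t_us_v$ whenever $u=v$ or $uv\in E$. It has $N(D+1)$ edges.

By [BKT, Theorem A] there is $c_0>0$ such that every graph with at most $c_02^m/m$ edges and no isolated vertices is a minor of the hypercube graph $\{\pm1\}^m$. Take the least $m$ with $c_02^m/m\ge N(D+1)$. For large $K$,
$$m\le K^{21},\qquad N2^{-m}\ge K^{-37}.\tag{6.1}$$
The vertices $t_v,s_v$ are thus represented by disjoint connected *branch sets* in the hypercube. Fix a *root* in each branch set, and one hypercube edge representing each edge $t_us_v$. None of these choices depends on $y$.

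Given $y$, we define *arcs* and *weights* on the hypercube.

- Each edge inside a branch set carries arcs in both directions.
- The edge representing $t_us_v$ carries an arc from its $t_u$ end to its $s_v$ end if $u=v$ or $uv$ is open. There are no other arcs.
- The weight $\omega$ is $1$ at the root of $s_v$, is $-(1+1/K)(1-y_v)$ at the root of $t_v$, and is $0$ elsewhere.

For $U:\{\pm1\}^m\to[0,1]$ put $\mathrm{viol}(U)=\sum_{a\to a'}(U(a)-U(a'))_+$.

**Lemma 13.** *Every $U$ satisfies $\sum\omega U\ge\mathrm{val}(y)-2\,\mathrm{viol}(U)$. Some $\{0,1\}$-valued $U$ has $\mathrm{viol}(U)=0$ and $\sum\omega U=\mathrm{val}(y)$.*

*Proof.* Suppose first that $U$ is $\{0,1\}$-valued with no violation. It is constant on branch sets. Let $T$ be the set of non-sources $v$ with $U(t_v)=1$. Then $U(s_v)=1$ on $T\cup\partial T$, so $\sum\omega U\ge|\partial T|-|T|/K$. Equality can be attained for every admissible $T$. Integrating over level sets gives $\sum\omega U\ge\mathrm{val}(y)$ for every $[0,1]$-valued $U$ with no violation.

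For general $U$, replace it on each branch set $t_v$ by its minimum there. On each branch set $s_v$, replace it by its maximum there plus the violations of the arcs entering that set, truncated at $1$. The result has no violation. The oscillation of $U$ on a branch set is at most the violation inside it, and $|\omega|\le2$. So $\sum\omega U$ has increased by at most $2\,\mathrm{viol}(U)$. ∎

### 6.2. Simulating arcs by perimeter

Let $\Omega=(-1,1)^m$, $\gamma=K^{-103}$ and $\tau=1/(8m)$. The *core* of $a\in\{\pm1\}^m$ is $\{x\in\Omega:a_kx_k>\gamma\text{ for all }k\}$. If $a$ and $a'$ differ only in coordinate $i$, their *gap* is
$$\{x\in\Omega:\ |x_i|<\gamma,\ a_kx_k>\gamma\text{ for all }k\ne i\}.$$
Up to a null set, the rest of $\Omega$ is the set $\Omega_0$ where at least two coordinates have absolute value less than $\gamma$. Its boundary within $\Omega$ has area at most $m^2\gamma2^m$.

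We define a vector field $z$ that makes the permitted jumps cost nothing. Take an ordered pair $(a,a')$ of neighbors such that $a'\to a$ is *not* an arc. Let $e$ be the unit vector pointing from $a$ to $a'$. On their gap place the field
$$\Big(1-\Big|\frac{2\,x\cdot e}\gamma+1\Big|\Big)_+\,e .$$
It is supported in the half of the gap next to $a$, and equals $e$ where $x\cdot e=-\gamma/2$. Let $z$ be the sum of these fields. Their supports do not overlap, so $|z|\le1$. Each $z_i$ is Lipschitz in $x_i$. Moreover $|\mathrm{div}\,z|\le2/\gamma$ and $\int_\Omega\mathrm{div}\,z=0$.

Let $\widetilde\omega$ equal $\omega(a)/(1-\gamma)^m$ on the core of $a$, and $0$ off the cores. With unnormalized Lebesgue measure, define for $u:\Omega\to[0,1]$
$$\mathcal J(u)=\int_\Omega|Du|+\int_\Omega(\mathrm{div}\,z+\tau\widetilde\omega)\,u\,dx .$$

**Proposition 14.** $\ \tau\,\mathrm{val}(y)\le\min\mathcal J\le\tau\,\mathrm{val}(y)+m^2\gamma2^m$.

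*Proof.* **Lower bound.** By (F3) we may take $u$ smooth. Let $U(a)$ be its mean on the core of $a$. Integrating by parts along coordinate lines gives
$$\mathcal J(u)=I+\tau\sum\omega U,\qquad I=\int_\Omega\big(|\nabla u|-z\cdot\nabla u\big)\,dx,$$
and the integrand of $I$ is nonnegative.

Consider an arc $a\to a'$ with direction $e$. Let $P$ be the box formed by the two cores and their gap. On $P$ we have $z=\zeta e$ with $0\le\zeta\le1$, because the field of the pair $(a',a)$ is absent. So the integrand of $I$ is at least $(-\partial_eu)_+$ on $P$. Comparing each point of one core with its mirror image in the other, we obtain
$$U(a)-U(a')\le(1-\gamma)^{1-m}\int_P(-\partial_eu)_+\,dx .$$
Here $(1-\gamma)^m\ge1/2$, and each point lies in the boxes of at most $2m$ arcs. Hence $\mathrm{viol}(U)\le4mI$. Lemma 13 gives
$$\mathcal J(u)\ge I+\tau\,\mathrm{val}(y)-8m\tau I=\tau\,\mathrm{val}(y).$$

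**Upper bound.** Take the optimal $\{0,1\}$-valued $U$ of Lemma 13. Set $u=U(a)$ on the core of $a$ and $u=0$ on $\Omega_0$. On a gap whose two cores have the same value, give $u$ that value. The interior of such a gap contributes nothing to $\mathcal J$.

Suppose instead that $U(a)=0$ and $U(a')=1$. Then $a'\to a$ is not an arc, so the field of $(a,a')$ is present. On this gap set $u=\mathbf 1_{\{x\cdot e>-\gamma/2\}}$. The jump has area $(1-\gamma)^{m-1}$, while the integral of $u\,\mathrm{div}\,z$ over the gap is $-(1-\gamma)^{m-1}$. These cancel. All remaining jumps lie on $\partial\Omega_0$. ∎

Now put $\lambda=\gamma/2$ and
$$F_y=\tfrac12-\tfrac\lambda2\,(\mathrm{div}\,z+\tau\widetilde\omega).$$
This function is piecewise constant, with values in $[0,1]$. For each $x$, the value $F_y(x)$ is determined by a single bit of $y$, whose position depends only on $x$.

Give $\Omega$ its uniform probability measure, and define $TV$, $\mathrm{err}$ and $E_\lambda$ on it as in Section 2. Proposition 14 gives
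$$E_\lambda(F_y)=\tfrac12+\lambda\tau2^{-m}\Big(\mathrm{val}(y)-\tfrac12\sum\omega\Big)+O(\lambda m^2\gamma).$$
By Lemma 12, $\frac12\sum\omega$ is with probability $1-o(1)$ within $N/K^3$ of its mean, which is the same in both models. By (6.1), $\tau2^{-m}N/K^2\ge K^{-60}/8$, whereas $m^2\gamma\le K^{-61}$. Hence there is a number $e_*$, independent of $y$, such that with probability $1-o(1)$,
$$E_\lambda(F_y)\le e_*-K^{-164}\ \text{ in Model 0},\qquad E_\lambda(F_y)\ge e_*+K^{-164}\ \text{ in Model 1}.\tag{6.2}$$

### 6.3. Transfer to the torus and to Gaussian space

Let $\mathrm{tri}:\mathbb R\to[-1,1]$ be the $1$-periodic triangle wave with slopes $\pm4$. For $n\ge m$ and an integer $R\ge m$, define $\Pi_R:\mathcal X\to\overline\Omega$ by
$$\Pi_R(x)=(\mathrm{tri}(Rx_1),\dots,\mathrm{tri}(Rx_m)).$$

**Lemma 15.** *Let $F:\overline\Omega\to[0,1]$ and $\xi=2m/R$.*

*(i) For $A\subset\Omega$, the set $B=\Pi_R^{-1}(A)$ satisfies*
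$$\mathrm{err}_{F\circ\Pi_R}(B)\le\mathrm{err}_F(A)+\xi,\qquad\mathrm{Per}(B)\le4R(1+\xi)\,\mathrm{Per}(A).$$

*(ii) Every $B\subset\mathcal X$ satisfies*
$$E_\lambda(F)\le\mathrm{err}_{F\circ\Pi_R}(B)+2\xi+\frac{\lambda}{4R}\big(\mathrm{Per}(B)+\sqrt m\big).$$

*Proof.* The image of $\mu$ under $\Pi_R$ has density within $\xi$ of $1$. On the torus the density is exactly $1$. In Gaussian space, the density of $Rx_1$ modulo $1$ is a Riemann sum of mesh $1/R$ for the one-dimensional Gaussian density, whose total variation is less than $1$. It is thus within $1/R$ of $1$, and we take a product over $m$ coordinates. Since $|\nabla(u\circ\Pi_R)|=4R\,|\nabla u|\circ\Pi_R$, part (i) follows from (F3) and (F1).

For (ii), let $u:\mathcal X\to[0,1]$ be smooth. Let $\bar u$ be the density of the image of $u\mu$ under $\Pi_R$, so that $0\le\bar u\le1+\xi$. This density is a sum, over the branches of $\Pi_R$, of rescaled copies of the marginal of $u\rho$ in the first $m$ coordinates. Writing $\nabla'$ for the gradient in those coordinates, we get
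$$TV(\bar u)\le\frac1{4R}\int|\nabla'(u\rho)|\,dx\le\frac{TV(u)+\sqrt m}{4R}.$$
The function $\min(\bar u,1)$ has no larger total variation, and its error is at most $\mathrm{err}_{F\circ\Pi_R}(u)+2\xi$. This proves (ii) for smooth $u$, and (F3) gives it for $u=\mathbf 1_B$. ∎

### 6.4. Conclusion of the proof of Theorem 4

Let $K=\lfloor\varepsilon^{-1/165}\rfloor$, so that $\varepsilon\le K^{-165}$ and $n\ge m$. For integers $1\le i\le1/\varepsilon$ put
$$R_i=\Big\lfloor\frac{\lambda S}{4i\varepsilon}\Big\rfloor.$$
Since $S\ge\varepsilon^{-2}$, we have $R_i\ge K^{61}/\varepsilon$. Therefore
$$\frac{2m}{R_i}\le\varepsilon,\qquad i\varepsilon\le\frac{\lambda S}{4R_i}\le(i+1)\varepsilon.\tag{6.3}$$

We make the labels Boolean by fine oscillation. With $\{\cdot\}$ the fractional part and $k$ a positive integer, let
$$f_{y,i}(x)=1\quad\text{if and only if}\quad\{kx_1\}<F_y(\Pi_{R_i}x).$$
As $k\to\infty$, $f_{y,i}$ converges to $F_y\circ\Pi_{R_i}$ in the weak-$*$ topology of $L^\infty$. By the compactness in (F1), the errors converge uniformly over sets of perimeter at most $2S$. There are finitely many pairs $(y,i)$, so we can fix one $k$ for which all these errors are within $\varepsilon$ of their limits. A query to $f_{y,i}$ is answered by reading one bit of $y$.

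Suppose that an algorithm as in the theorem makes $q$ queries. Run it $O(\log(1/\varepsilon))$ times on each $f_{y,i}$, and let $v_i$ be the median output. With probability at least $9/10$, every $v_i$ satisfies the guarantee. We claim that then
$$\min_i\,(v_i+i\varepsilon)=E_\lambda(F_y)+O(\varepsilon).\tag{6.4}$$

For one direction, apply Lemma 15(ii) to a set attaining $\mathrm{OPT}_{(1+\varepsilon)S}(f_{y,i})$. With (6.3) this gives $E_\lambda(F_y)\le v_i+i\varepsilon+O(\varepsilon)$ for every $i$.

For the other, let $A\subset\Omega$ attain $E_\lambda(F_y)$, so that $\lambda\,\mathrm{Per}(A)\le1/2$. Take the least $i\ge1$ with $i\varepsilon\ge(1+\varepsilon)\lambda\,\mathrm{Per}(A)$. By Lemma 15(i) and (6.3), the set $\Pi_{R_i}^{-1}(A)$ has perimeter at most $S$. Its error against $f_{y,i}$ is at most $\mathrm{err}_{F_y}(A)+2\varepsilon$. Hence $v_i+i\varepsilon\le E_\lambda(F_y)+O(\varepsilon)$, which proves (6.4).

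For large $K$ the error in (6.4) is less than $K^{-164}$. By (6.2), comparing the left side with $e_*$ identifies the model with probability at least $9/10-o(1)$. This reads $O(q\,\varepsilon^{-1}\log(1/\varepsilon))$ bits of $y$. By Proposition 11 that number exceeds $2^{K-4}$. For small $\varepsilon$ we conclude that
$$q\ge2^{K/2}\ge\exp(\varepsilon^{-1/200}).\qquad∎$$
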